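# Saturation of the capacity of perturbative and minimum-distance receivers for the nondispersive nonlinear optical fiber channel at weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the per-sample nondispersive Kerr channel we ask what rate the best code can reach when the receiver decodes with the perturbative conditional probability density. Let $\gamma$ be the nonlinearity, $Q$ the noise power per unit length, $L$ the length, and $C_0(P)$ the known leading-order expression for the capacity at signal power $P$. For $\gamma QL^2\to0$ and large signal-to-noise ratio we prove that this rate is $C_0(\min\{P,P_*\})+o(1)$, where $P_*=(\gamma^4QL^5)^{-1/3}$. For the leading-order Gaussian density the result holds with no upper restriction on $P$. For the next-to-leading order density, cut off to keep it positive, it holds in the intermediate power region. The same formula, again with no upper restriction on $P$, gives the capacity of minimum-distance decoding with backpropagation and of the best receiver with convex decision regions.

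## I. Introduction

On a linear channel with Gaussian noise, Shannon's capacity $\log(1+\mathrm{SNR})$ is attained by the receiver that picks the nearest codeword [1]. In an optical fiber the Kerr effect couples signal and noise. The conditional probability density function (PDF) is then not Gaussian, and receivers are built on approximations to it. The rates computed for such receivers usually peak at a finite power [2, 3]. As stressed in Ref. [4], this "nonlinear Shannon limit" is a lower bound for a given modulation and detection scheme. It does not show whether the obstacle is the receiver or the code.

We study this question for the per-sample nondispersive channel
$$\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z),\qquad X=\psi(0),\quad Y=\psi(L),\tag{1}$$
where $\eta$ is circular white Gaussian noise of power $Q$ per unit length. We measure $z$ in units of $L$, fields in units of $\sqrt{QL}$, and rates in nats per symbol. Put
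$$s=\mathrm{SNR}=\frac{P}{QL},\quad \varepsilon=\gamma QL^2,\quad \ell=\log\frac1\varepsilon,\quad \rho=|X|,\quad \mu=\varepsilon\rho^2,\quad \nu=\sqrt{1+\mu^2/3}.$$

The conditional PDF of this channel is known as an infinite series [5, 6]. The capacity $C$ grows as $\frac12\log s$ at very large power [6, 7], and numerical bounds on it are given in Ref. [8]. For the intermediate power region $1\ll s\ll\varepsilon^{-2}$, Terekhov, Reznichenko, Kharkov and Turitsyn [9] derived the Gaussian approximation
$$P_0[Y|X]=\frac{e^{-S_1}}{\pi\nu},\qquad S_1=x_0^2+\frac{(y_0-\mu x_0)^2}{\nu^2},\qquad x_0+iy_0=Ye^{-i\arg X-i\mu}-\rho .\tag{2}$$
From it they obtained the leading-order capacity
$$C_0(s)=\lambda s+\log\Xi-1,\qquad \Xi=\int_0^\infty\frac{e^{-\lambda x}\,dx}{\sqrt{1+\varepsilon^2x^2/3}},\tag{3}$$
where $\lambda=\lambda(s)$ solves $-\partial_\lambda\log\Xi=s$. Panarin, Reznichenko and Terekhov [10] found the next-to-leading order PDF $P_0+\delta P_1+\delta P_2$. The resulting correction to $C_0$ is small in the whole intermediate region.

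These PDFs were used to compute entropies. We ask whether they can also be used to decode: does a receiver that takes them as the likelihood reach $C_0$, if the code is chosen in the best way?

A code is a finite set of words $(X_1,\dots,X_n)$ with $\sum_i|X_i|^2\le ns$. The receiver with metric $d$ selects the word that minimizes $\sum_i d(X_i,Y_i)$, and a tie counts as an error. The capacity of this receiver, or mismatch capacity [11], is the supremum of the rates of all sequences of codes whose average error probability on the true channel (1) tends to zero.

To define the receivers, let a fraction $\tau\in[0,1]$ of the nonlinear phase be removed at the output and the rest at the input:
$$m=Xe^{i(1-\tau)\varepsilon|X|^2},\qquad y=Ye^{-i\tau\varepsilon|Y|^2}.\tag{4}$$
Both maps are bijections that preserve modulus and area, so we may regard $m$ as the input and $y$ as the output. We consider five capacities.

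- $C_{\rm G}$ corresponds to the Gaussian metric $d_{\rm G}=-\log P_0$, with $\tau=0$.
- $C_{\rm NLO}$ corresponds to $d_{\rm NLO}=-\log\max\{P_0+\delta P_1+\delta P_2,\;P_0/2\}$, with $\tau=0$. The maximum keeps the truncated series positive.
- $C_{\rm MD}$ corresponds to the minimum-distance metric $|y-m|^2$. The case $\tau=1$ is ordinary digital backpropagation.
- $C_{\rm conv}$ is the capacity when the receiver may use any disjoint convex decision regions for $(y_1,\dots,y_n)\in\mathbb C^n$. Clearly $C_{\rm MD}\le C_{\rm conv}$.
- $C_{\rm pol}$ corresponds to $d_{\rm pol}=(|y|-\rho)^2+\rho^2\theta^2/\nu^2+\log(\pi\nu)$, with $\tau=1/2$ and $\theta=\arg(y/m)\in(-\pi,\pi]$. Polar descriptions of this kind appear in Refs. [7, 12].

Let $s_*=\varepsilon^{-4/3}$, which corresponds to the power $P_*=(\gamma^4QL^5)^{-1/3}$.

**Theorem.** *There are absolute constants $K,\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and $s\ge1$. Put $\bar s=\min\{s,s_*\}$ and $\Delta=K(\ell^{-1}\log\ell+s^{-1/3})$.*

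*(a) Each of $C_{\rm G}$, $C_{\rm MD}$ and $C_{\rm conv}$ differs from $C_0(\bar s)$ by at most $\Delta$. For the last two, $\tau\in[0,1]$ is arbitrary.*

*(b) $|C_{\rm NLO}-C_0(\bar s)|\le\Delta+\varepsilon^2s$.*

*(c) $C\ge C_{\rm pol}\ge C_0(s)-K(\varepsilon^{1/2}+s^{-1/2})$.*

The term $\varepsilon^2s=\gamma^2QL^3P$ in (b) is the small parameter of the intermediate region. The point $s_*$ lies deep inside that region. Thus the first four capacities saturate while the channel capacity is still growing.

To our knowledge, matching upper and lower bounds over all codes have not been given before for these receivers on a fiber channel. The proofs use several ideas from the general theory. The lower bound on $C_{\rm MD}$ uses product and superposition codes in the manner of Refs. [13, 14]. Single-letter upper bounds on mismatch capacity were found in Refs. [15, 16], and our Lemma 3 is a variant of Somekh-Baruch's symmetrized auxiliary receiver [16]. The main work is to construct such an auxiliary receiver for the Kerr channel.

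Section II collects properties of the perturbative and exact conditional PDFs, and Sec. III estimates the entropies. In Sec. IV we construct the codes and prove the lower bounds. Section V contains the upper bounds, and Sec. VI discusses the result.

## II. Conditional PDF at small noise power

Below, $K$ and $c$ are positive absolute constants that may change from line to line, and $\varepsilon$ is sufficiently small. Angle brackets denote expectation, $\|\cdot\|_2$ the root mean square, and $H$ differential entropy. We also use
$$\sigma=\varepsilon\rho,\qquad b=\varepsilon^2\rho^3=\mu^2/\rho,\qquad \chi=\varepsilon^{1/3}+b,\qquad \rho_1=\varepsilon^{-2/3}\ell^{-2}.$$
Note that $\sigma=(\varepsilon b)^{1/3}\le\chi$, and that $\chi\le2\ell^{-6}$ for $\rho\le\rho_1$.

### A. The perturbative PDF

The result of Ref. [10], Sec. II A, is $P_0+\delta P_1+\delta P_2=P_0\Pi$, where
$$\Pi=1+\tilde\Lambda_1+\tilde\Lambda_2-S_2-S_3-S_2\tilde\Lambda_1+S_2^2/2 .\tag{5}$$
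We need only the following properties, which are read off from the explicit expressions given there.

1. $\rho\tilde\Lambda_1$, $\rho S_2$ and $\rho^2S_3$ are homogeneous polynomials in $(x_0,y_0)$ of degrees 1, 3 and 4, and $\rho^2\tilde\Lambda_2$ is a polynomial of degree 2. All coefficients are rational functions of $\mu$, bounded on $[0,\infty)$.
2. As $\mu\to0$, the coefficients are $O(\mu)$ for $\tilde\Lambda_1,S_2$ and $O(\mu^2)$ for $\tilde\Lambda_2,S_3$.
3. As $\mu\to\infty$, the coefficients of terms odd in $y_0$ are $O(1/\mu)$. The coefficient of $x_0y_0^2$ in $\rho S_2$ tends to 4, and that of $y_0^4$ in $\rho^2S_3$ tends to 1.

We have $|x_0|\le\sqrt{S_1}$ and $|y_0|\le K\nu\sqrt{S_1}$. Hence $|\tilde\Lambda_1|+|S_2|\le K\sigma\nu(1+S_1)^{3/2}$ and $|\tilde\Lambda_2|+|S_3|\le K(\sigma\nu)^2(1+S_1)^2$. Since $\sigma\nu\le\sigma+b\le2\chi$,
$$|\Pi-1|\le K\chi\,(1+S_1)^3\qquad\text{if }\chi\le1.\tag{6}$$

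Property 3 shows where $s_*$ comes from. At large $\mu$, one term from each of $S_1,S_2,S_3$ combines into $4(x_0+y_0^2/2\rho)^2$. The typical $y_0$ is of order $\mu$, so the noise ellipse is bent by an amount of order $b$. The bending exceeds the thickness of the ellipse when $\rho^2\gg s_*$. Such crescents are familiar from the quantum optics of Kerr media [17].

### B. The exact PDF

Let $W_z$ be a complex Wiener process with $\langle|W_z|^2\rangle=z$. The process $(X+W_z)\exp(i\varepsilon\int_0^z|X+W|^2)$ solves Eq. (1) with a rotated noise, which has the same law [5]. In the variables (4) the channel is therefore
$$y=(m+W_1)e^{i\Phi},\qquad \Phi=2\varepsilon\,\mathrm{Re}(m^*\Omega)+\Phi_2,\tag{7}$$
where $\Omega=\int_0^1W\,dz-\tau W_1$ and $\Phi_2=\varepsilon\int_0^1|W|^2dz-\varepsilon\tau|W_1|^2$. Denote the PDF of $y$ by $p(y|m)$, and its average over $\arg y$ by $\bar p(y|m)$.

**Lemma 1.** *For all $y$, $m$ and $\tau$,*
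$$|p/\bar p-1|\le K\sigma^{-1}e^{-c\sigma^2},\qquad p\le K(\rho^{-1}+\mu^{-1}),\qquad p\le K/\varepsilon .\tag{8}$$

*Proof.* Take $m=\rho$ and condition on $W_1$. Then $\arg y$ equals $\varepsilon A$ plus a constant, where $A=\int_0^1|\rho+W|^2dz$. In the basis $\sqrt2\sin\pi jz$, the coefficients of $\rho+W_z$ are independent circular Gaussian variables. Their variances are $v_j=(\pi j)^{-2}$ and their means are $a_j=\sqrt2\,[\rho-(-1)^j(\rho+W_1)]/(\pi j)$. Therefore
$$|\langle e^{ikA}\rangle|=\prod_j(1+k^2v_j^2)^{-1/2}\exp\Big(-\frac{k^2v_j|a_j|^2}{1+k^2v_j^2}\Big)\le\frac{K}{1+k^2}\exp\Big(-\frac{c\rho^2k^2}{1+k^2}\Big).$$
Here we kept the factors $j=1,2$ and used $\max(|a_1|,|a_2|)\ge c\rho$.

This bound does not depend on $W_1$. Thus $|p/\bar p-1|$ is at most its sum over $k\in\varepsilon\mathbb Z\setminus\{0\}$, and this sum is at most $K/\varepsilon$. Moreover, the terms with $|k|\le1$ contribute at most $K\sigma^{-1}e^{-c\sigma^2}$. The others contribute at most $K\varepsilon^{-1}e^{-c\rho^2}=K\sigma^{-1}\rho e^{-c\rho^2}$, which obeys a bound of the same form. Finally, $\bar p=\pi^{-1}e^{-|y|^2-\rho^2}I_0(2\rho|y|)\le K/(1+\rho)$. ∎

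We now separate the part of the noise that is linear in $W$:
$$y-m=\mathcal N(m)+\mathcal E,\qquad \mathcal N(m)=W_1+2i\varepsilon m\,\mathrm{Re}(m^*\Omega),\tag{9}$$
$$\mathcal E=im\Phi_2+m(e^{i\Phi}-1-i\Phi)+W_1(e^{i\Phi}-1).$$
With $M=1+\sup_z|W_z|$ we have $|\Phi|\le K(\sigma+\varepsilon)M^2$, and so
$$|\mathcal E|\le K\chi M^4.\tag{10}$$
The same bound holds for the derivative of $\mathcal E$ along any variation of the path $W$ of supremum norm at most 1.

For $m=\rho$, the variables $U=\mathrm{Re}\,W_1$, $V=\mathrm{Im}\,W_1$ and $G=\sqrt3\,\mathrm{Re}(2\int_0^1W\,dz-W_1)$ are independent and normal with variance $1/2$. In these terms
$$\mathcal N=U+i\big[V+(1-2\tau)\mu U+\mu G/\sqrt3\,\big].$$
Define the real-linear map $T(x_0+iy_0)=\big(x_0,\,[y_0-(1-2\tau)\mu x_0]/\nu\big)$. It has $\det T=1/\nu$ and $\|T\|\le2$. The vector $\xi=T\mathcal N$ has independent normal components of variance $1/2$. Hence the covariance of $\mathcal N(m)$ has eigenvalues $v_1,v_2$ with
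$$v_1v_2=\nu^2/4,\qquad 1/8\le v_{1,2}\le2\nu^2 .\tag{11}$$
For $\tau=0$ we also have $S_1=|\xi+T\mathcal E|^2$.

## III. Estimates of entropies

**Lemma 2.** *For a fixed input with $\rho\le\rho_1$, we have $H[y|m]\ge\log(\pi e\nu)-K\ell^{-2}$.*

*Proof.* Take $m=\rho$. Write $W=\xi_1h_1+\xi_2h_2+\tilde W$ with $h_a(z)=2\langle W_z\xi_a\rangle$. Then $|h_a|\le\sqrt2$ and $\tilde W$ is independent of $\xi$. The event $\{|\xi|\le\ell,\ \sup|\tilde W|\le\ell\}$ fails with probability $\omega\le Ke^{-c\ell^2}$.

On this event fix $\tilde W$. By the derivative form of Eq. (10), the Jacobian matrix of $\xi\mapsto\xi+T\mathcal E$ is within $K\chi\ell^4\le K\ell^{-2}$ of the identity on the disc $|\xi|\le\ell$. The map is therefore injective, and the conditional entropy of $y$ is at least $\log(\pi e\nu)-K\ell^{-2}$.

On the complementary event, the conditional PDF of $y$ is at most $K/(\varepsilon\omega)$ by Lemma 1. Concavity of entropy gives
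$$H[y|m]\ge(1-\omega)\big[\log(\pi e\nu)-K\ell^{-2}\big]+\omega\log(\varepsilon\omega/K).$$
Since $\log\nu\le\ell$, the lemma follows. ∎

If the input has an axially symmetric PDF, then $y$ is axially symmetric and $|y|=|m+W_1|$. Thus $y$ has the law of $m+W_1$, and $H[y]\ge H[m]$. By the Gibbs inequality, every positive integrable function $g$ then satisfies
$$-\langle\log g(y)\rangle\ge H[m]-\log\int g.\tag{12}$$

## IV. Input signal distributions and codes

### A. The trial distribution

For an input PDF $p$ put $J[p]=H[p]-\langle\log(\pi e\nu)\rangle$. The leading-order optimal PDF of Ref. [9] is $p_s=e^{-\lambda\rho^2}/(\pi\nu\,\Xi)$, and $J[p_s]=C_0(s)$.

Since $1/\nu$ decreases with $\rho$, the variable $\lambda\rho^2$ is stochastically smaller under $p_s$ than a unit exponential variable. Hence
$$0<C_0'(s)=\lambda\le1/s,\qquad\langle(\lambda\rho^2)^2\rangle\le2.\tag{13}$$
For $\lambda/\varepsilon\to0$, Eq. (3) gives $\Xi=\frac{\sqrt3}{\varepsilon}[\log(\varepsilon/\lambda)+O(1)]$ and $\lambda s\,\Xi\sim\sqrt3/\varepsilon$. This yields the $\log\log$ law of Ref. [9] for large $\varepsilon s$:
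$$C_0(s)=\log\frac{\sqrt3\,\log(\varepsilon s)}{e\,\varepsilon}+O\Big(\frac{\log\log(\varepsilon s)}{\log(\varepsilon s)}\Big).\tag{14}$$
Put $s_1=\min\{s,s_*\ell^{-6}\}$. By Eq. (14) and the monotonicity of $C_0$,
$$C_0(s_1)\ge C_0(\bar s)-K\ell^{-1}\log\ell.\tag{15}$$

For $s'\le s_1$, let $\tilde p_{s'}$ be $p_{s'}$ conditioned on $\rho\le\rho_1$. Its power is less than $s'$. The discarded probability is $\omega\le s'/\rho_1^2\le\ell^{-2}$. By Eq. (13) and the Cauchy–Schwarz inequality, the discarded set contributes at most $\sqrt{2\omega}$ to $\langle\lambda\rho^2\rangle$. Therefore
$$J[\tilde p_{s'}]\ge C_0(s')+\log(1-\omega)-\sqrt{2\omega}\ge C_0(s')-K/\ell.\tag{16}$$

### B. Perturbative and polar receivers

Draw all code symbols independently from an axially symmetric PDF of power less than $s$, and discard the words that violate the power constraint. Let $g(y)$ be the average of $e^{-d(m',y)}$ over an independent input $m'$. By Markov's inequality, a wrong word does at least as well as the true one with probability at most $\prod_ie^{d(m_i,y_i)}g(y_i)$.

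The union bound and the law of large numbers give the standard achievable rate $-\langle d+\log g\rangle$, see Ref. [18]. By Eq. (12), the capacity $C_d$ of the receiver satisfies
$$C_d\ge H[m]-\langle d(m,y)\rangle-\log\Big\langle\int e^{-d(m,y')}\,d^2y'\Big\rangle.\tag{17}$$

Take the input $\tilde p_{s_1}$. For $d_{\rm G}$ the integral equals 1, and Eq. (10) gives $\langle S_1\rangle\le1+K\ell^{-6}$.

For $d_{\rm NLO}$ we use $\max(\Pi,\frac12)\le1+|\Pi-1|$ and $-\log\max(\Pi,\frac12)\le2|\Pi-1|$. The third moment of $S_1$ is bounded both under $P_0$ and under the true law. By Eq. (6), the right side of Eq. (17) is thus smaller by at most $K\ell^{-6}$ than for $d_{\rm G}$.

Hence $C_{\rm G}$ and $C_{\rm NLO}$ are at least $J[\tilde p_{s_1}]-K\ell^{-6}$. Equations (15) and (16) give their lower bounds in the Theorem.

For the polar metric, integration in polar coordinates gives
$$\int e^{-d_{\rm pol}}d^2y'\le\frac{\sqrt\pi\rho+1/2}{\pi\nu}\min\Big\{2\pi,\frac{\sqrt\pi\,\nu}{\rho}\Big\}\le1+\frac K{1+\rho}.$$
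Take $m=\rho$. The quantities $|y|-\rho$ and $\rho\arg(\rho+W_1)$ differ from $U$ and $V$ by at most $KM^2/(1+\rho)$. Further, $|\theta|\le|\arg(\rho+W_1)+\Phi|$, and for $\tau=1/2$ we have $\rho\Phi=\mu G/\sqrt3+O(\sigma M^2)$. Since $\sigma/\nu\le K\sqrt\varepsilon$, the mean of $d_{\rm pol}$ at fixed $m$ is at most
$$\log(\pi e\nu)+K\sqrt\varepsilon+K/(1+\rho).$$

Under $p_s$ the density of $\rho^2$ is at most $1/\Xi$, so $\langle1/\rho\rangle\le2\,\Xi^{-1/2}$. Also $\Xi\ge c\min\{s,1/\varepsilon\}$, because $\lambda\le1/s$. Applying Eq. (17) to $p_{s'}$ with $s'\uparrow s$ proves part (c).

### C. Minimum-distance receiver

The Euclidean metric ignores the shape of the noise ellipse, so the code has to account for it. We use well-separated centers, and around each center a product code aligned with the axes of the local ellipse.

Since $C_0(s)\le\log s$, the lower bound is trivial for bounded $s$. We may therefore assume that $\kappa=\min\{\ell,s^{1/3}\}\ge6$. Put $D=\kappa(1+\varepsilon^{1/3}\sqrt{s_1})$. Then $D\le\varepsilon^{-1/3}$ and $D^2\le3s_1/\kappa$.

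Let $m=m_0+a$. Here $m_0$ has the PDF $\tilde p=\tilde p_{s_1-D^2}$, and $a$ is an independent circular Gaussian variable with $\langle|a|^2\rangle=D^2$. Thus $\langle|m|^2\rangle<s$. In this subsection $\nu$ is evaluated at $m_0$, so that
$$\|\nu\|_2\le(1+\varepsilon^2\rho_1^2s_1)^{1/2}\le D/\kappa .\tag{18}$$
At fixed $m_0$, Eqs. (9) and (10) give
$$\|y-m-\mathcal N(m_0)\|_2\le K\big(\varepsilon^{1/3}+\varepsilon^2\rho_1^3+\varepsilon^2D^3+\varepsilon\rho_1D+\varepsilon D^2\big)\le K\ell^{-2}.\tag{19}$$
In particular $\|y-m\|_2\le KD/\kappa$, and $D'=D+2+\|y-m\|_2$ is at most $D(1+K/\kappa)$.

*The code.* Draw $e^{n\mathcal R}$ centers in $\mathbb C^n$ with independent symbols of law $\tilde p$. For a given center, resolve each position into two real coordinates along the principal axes of $\mathcal N(m_0)$. Round the variance $v$ of each coordinate up to the nearest number $\hat v=e^{k/\ell}$, $k\in\mathbb Z$, and call $k$ the class of that coordinate. By Eq. (11) the number of classes is finite and independent of $n$.

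On the coordinates of class $k$ draw $e^{n\mathcal R_k}$ independent Gaussian vectors, with variance $v_D=D^2/2$ per coordinate. A codeword is a center plus an offset made of one such vector from each class. Discard the words whose offset is longer than $(D+1)\sqrt n$ or whose energy exceeds $ns$.

Before discarding, a given word has independent symbols distributed as $m$. It is retained with probability tending to one.

*Errors with a wrong center.* With probability tending to one, the noise has length at most $(\|y-m\|_2+1)\sqrt n$. A retained word can then compete with the true one only if its center is within $D'\sqrt n$ of the output.

By Markov's inequality, an independent center has this property with probability at most $e^n\prod_ig(y_i)$. Here $g(y)$ is the average of $e^{-|y-m_0'|^2/D'^2}$ over $m_0'$, so $\int g=\pi D'^2$. By Eq. (12) and $H[m]\ge H[\tilde p]$, these errors have vanishing probability when
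$$\mathcal R<H[\tilde p]-\log(\pi eD'^2).$$

*Errors with the right center.* The squared distance is now a sum over classes, and each term depends only on the vector chosen in that class. It suffices to exclude errors in each class separately.

In a real coordinate let $\alpha$ be the offset and $\zeta$ the noise. Within a class $\hat v$ is constant, so we can apply Markov's inequality with the weight $\exp[-(\alpha+\zeta-\alpha')^2/2\hat v]$. It shows that an independent vector $\alpha'$ is at least as close as the true one with probability at most $\exp(-\sum\iota)$. The sum runs over the class, and
$$\iota=\frac12\log\Big(1+\frac{v_D}{\hat v}\Big)+\frac{(\alpha+\zeta)^2}{2(v_D+\hat v)}-\frac{\zeta^2}{2\hat v}.$$
By the law of large numbers, $\mathcal R_k$ may be any number below the mean of this sum per position.

At fixed $m_0$, Eqs. (11) and (19) give $\langle\zeta^2\rangle\le(1+K\ell^{-2})v$. The Cauchy–Schwarz inequality then gives $\langle(\alpha+\zeta)^2\rangle\ge v_D-K\sqrt{vv_D}$, whatever the dependence between $\alpha$ and $\zeta$. Hence
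$$\langle\iota\rangle\ge\tfrac12\log(v_D/v)-K\big(\sqrt{v/v_D}+1/\ell\big).$$
Sum over the two axes and average over $m_0$, using Eqs. (11) and (18). We find that $\sum_k\mathcal R_k$ can be taken at least $\langle\log(D^2/\nu)\rangle-K/\kappa$.

If the bound on one of the rates is not positive, we use a single center or a single vector there, which only increases the total. Adding the rates gives
$$C_{\rm MD}\ge J[\tilde p]-K/\kappa\ge C_0(s_1)-K/\kappa,$$
where the last step uses Eqs. (16) and (13). With Eq. (15), this completes the lower bounds.

## V. Capacity of the receivers: upper bound

### A. An auxiliary output

For each input $m$ we shall construct a joint law of four outputs $y^{(1)},\dots,y^{(4)}$ and an auxiliary variable $Z$. Each $y^{(k)}$ must have the true PDF $p(\cdot|m)$.

We call the construction *admissible for the metric $d$* if any two possible outcomes $(m,y^{(k)},Z)$ and $(m',y'^{(k)},Z)$ with the same $Z$ satisfy
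$$\sum_k\big[d(m',y^{(k)})-d(m,y^{(k)})\big]+\sum_k\big[d(m,y'^{(k)})-d(m',y'^{(k)})\big]\le0.\tag{20}$$
We call it *admissible for convex receivers* if $Z$ determines $\sum_ky^{(k)}$. The *plain* construction, in which the four outputs coincide and $Z$ records their value, is admissible in both senses.

For a finite measure $q$ of total mass $|q|$, put $\mathcal D_q(m)=\langle\log(dP_{Z|m}/dq)\rangle$, where the mean is taken at fixed $m$.

**Lemma 3.** *For an admissible construction, the capacity of the receiver is at most $\log|q|+\sup\langle\mathcal D_q(m)\rangle$. The supremum is over input laws with $\langle\rho^2\rangle\le s$.*

*Proof.* Take a code with error probability $P_e$, and apply the construction independently at each position. Each of the four output words has the true law. With probability at least $1-4P_e$ all four are decoded correctly.

A word $(Z_1,\dots,Z_n)$ cannot arise in this way from two different messages. For a metric, the left side of Eq. (20) summed over positions would be strictly positive. For a convex receiver, the mean of the four output words would lie in both decision regions.

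The message can thus be recovered from $(Z_1,\dots,Z_n)$ with error probability at most $4P_e$. Now apply Fano's inequality to the memoryless channel $m\to Z$, together with the duality bound $I(m;Z)\le\log|q|+\langle\mathcal D_q\rangle$, see Ref. [19]. ∎

We divide the inputs into the disc $\rho<\rho_1$ and the annuli $R\le\rho<2R$ with $R=2^j\rho_1$, $j\ge0$. A plain outcome will also record the disc or annulus that contains $m$. Let $\mathcal G_R$ be the probability measure on the plain outcomes of an annulus with density $e^{-|y|^2/R^2}/(\pi R^2)$. For $m$ in that annulus, Lemma 1 gives
$$\log\frac{p(y|m)}{\mathcal G_R(y)}\le\log\big[K(\varepsilon^{-1}+R)\big]+\frac{|y|^2}{R^2},\qquad\frac{\langle|y|^2\rangle}{R^2}\le5.\tag{21}$$

Thus each annulus with $\varepsilon R\lesssim1$ holds at most about $1/\varepsilon$ distinguishable signals, as the law (14) suggests. We show next that our receivers resolve far fewer once $b\gg1$.

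### B. Crescent-shaped noise

The reason is that the midpoints of pairs of points of a thin crescent fill a region about $b$ times larger than the crescent.

**Lemma 4.** *There are absolute constants $b_0,\sigma_0,\beta>0$ with the following property. Let $b_R=\varepsilon^2R^3\ge b_0$ and $2\varepsilon R\le\sigma_0$. For each of $d_{\rm G}$, $d_{\rm NLO}$ and the convex receivers, there are an admissible construction on the annulus and a probability measure $q_R$ such that*
$$\mathcal D_{q_R}(m)\le\log\big(K\varepsilon^{-1}b_R^{-\beta}\big).$$

*Proof.* **Coordinates.** Cut the annulus into at most $K/(\varepsilon b_R)$ cells of radial size at most $b_R$ and angular size at most $\varepsilon R$. Fix a cell, and rotate its corner of least radius and angle to the positive real axis. Hats denote values at that corner. Inputs in the cell and their outputs can be written as
$$m(t)=(\hat\rho+\hat bt_1)e^{i\hat\sigma t_2},\quad t\in[0,1]^2,\qquad y=(|m(t)|+w)\,e^{i\hat\sigma(t_2+u)},\quad|u|\le\pi/\hat\sigma.$$

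All limits in this proof refer to $\hat b\to\infty$, $\hat\sigma\to0$, and are uniform in $t$ and $\tau$. Then also $\hat\mu=\hat b/\hat\sigma\to\infty$ and $\hat\rho=\hat b/\hat\sigma^2\to\infty$. We take $b_0$ large and $\sigma_0\le1$ small enough for the statements below to hold.

**Pairing of outputs.** By Eq. (7), $(w,u)$ converges to the nondegenerate Gaussian vector $(U,\,(1-2\tau)U+G/\sqrt3)$. Each of the windows
$$B_\pm=\{|w|\le1,\ 3\le\pm u\le4\}$$
therefore has probability at least $\beta/2$, for an absolute $\beta\in(0,1)$. By Lemma 1, the laws $\pi_\pm$ of $(w,u)$ conditioned on $B_\pm$ have densities at most $K$.

Write the output law as $\frac\beta2\pi_++\frac\beta2\pi_-+(1-\beta)\pi_0$. With probability $1-\beta$, produce a plain outcome from $\pi_0$. With probability $\beta$, draw $y^+$ and $y^-$ independently from $\pi_+$ and $\pi_-$. Then let the four outputs be $(y^+,y^-,y^+,y^-)$ or $(y^-,y^+,y^-,y^+)$ with equal probabilities. Each output has the true law. For such a paired outcome, $Z$ consists of the cell and a point $\mathbf z\in\mathbb R^2$ defined below.

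**Limit of the metric.** Let $m(t')$, $t'\in[0,1]^2$, be a trial input. Put $v=u+t_2-t_2'$ and $f=t_1-t_1'-v^2/2$. The radial and tangential displacements of $y$ from $m(t')$ are given by
$$\frac{x_0}{\hat b}=\Big(\frac1{\hat\sigma^2}+t_1+\frac w{\hat b}\Big)\cos\hat\sigma v-\frac1{\hat\sigma^2}-t_1'\to f,\qquad\frac{y_0}{\hat\mu}=\Big(1+\hat\sigma^2t_1+\frac w{\hat\rho}\Big)\frac{\sin\hat\sigma v}{\hat\sigma}\to v.\tag{22}$$
These limits and the following estimates hold uniformly on the windows, together with all derivatives in $(t',u)$. On the windows $|v|\ge2$ and $f\le-1$.

Equation (2) gives $S_1/\hat b^2\to4f^2$. Properties 1 and 3 of Sec. II A give $S_2/\hat b^2\to4fv^2$, $S_3=O(\hat b^2)$ and $\tilde\Lambda_{1,2}=O(\hat\sigma)$. Hence $\Pi/\hat b^4\to8f^2v^4\ge128$. The cutoff in $d_{\rm NLO}$ is then inactive, and $\log\Pi-4\log\hat b$ is bounded with its derivatives. For both metrics we obtain
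$$F(t')=\frac{d(m(t'),y)-\text{const}}{\hat b^2}\to4f^2,\tag{23}$$
where the constant depends only on the cell.

**The point $\mathbf z$.** For the two metrics, let $F^\pm$ be the functions (23) for $y^\pm$. Let the absolute constant $\Gamma$ bound the Hessian of $F^++F^-$ on $[0,1]^2$. Put
$$\mathbf z=t-\Gamma^{-1}\,\nabla(F^++F^-)(t).$$
Taylor's formula gives
$$(F^++F^-)(t')-(F^++F^-)(t)\le\tfrac12\Gamma\big(|t'-\mathbf z|^2-|t-\mathbf z|^2\big).$$
The right side is antisymmetric in $t$ and $t'$. Adding this inequality for two outcomes with the same $\mathbf z$ proves Eq. (20).

For convex receivers, let $\mathbf z$ be the mean over $y^\pm$ of the vector $(x_0/\hat b,\,y_0/\hat\mu)$ at $t'=0$. Then $Z$ determines $y^++y^-$.

**Density of $\mathbf z$.** In both cases $|\mathbf z|\le K$. Fix $t$ and $w^\pm$. Since $\nabla F(t)\to(4u^2,-4u^3)$, the Jacobian matrix of $(u^+,u^-)\mapsto\mathbf z$ converges in the two cases to
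$$\frac1\Gamma\begin{pmatrix}-8u^+&-8u^-\\12(u^+)^2&12(u^-)^2\end{pmatrix}\qquad\text{and}\qquad\frac12\begin{pmatrix}-v^+&-v^-\\1&1\end{pmatrix}.$$
Its entries are thus bounded away from zero, with signs $(-,+)$ in the first row and $(+,+)$ in the second. Every such matrix has determinant at most $-c$. The same is true of its average along a segment, so the map is injective. It follows that $\mathbf z$ has density at most $K$.

**The measure $q_R$.** Give half of the mass to $\mathcal G_R$. Spread the other half uniformly over the cells and the disc $|\mathbf z|\le K$. Paired outcomes have probability $\beta$ and log-likelihood ratio at most $\log[K/(\varepsilon b_R)]$. Plain outcomes have probability $1-\beta$ and density at most $p$, so Eq. (21) applies to them. Hence
$$\mathcal D_{q_R}\le\beta\log\frac K{\varepsilon b_R}+(1-\beta)\log\frac K\varepsilon+5.\qquad∎$$

### C. Ring-shaped noise

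At still larger power the output phase is almost uniform. The amplitude continues to carry information, but the receivers of part (a) cannot use it.

**Lemma 5.** *Consider the union of all annuli with $2\varepsilon R>\sigma_0$. On it there are a construction, admissible for $d_{\rm G}$ and for convex receivers, and a measure $q$ such that $|q|\le K/\varepsilon$ and $\mathcal D_q\le0$.*

*Proof.* By Lemma 1, $p\ge(1-\omega)\bar p$ with $\omega=\min\{1,K\sigma^{-1}e^{-c\sigma^2}\}$. With probability $\omega$, produce a plain outcome from the normalized remainder $p-(1-\omega)\bar p$.

Otherwise draw $Z$ uniformly from $(0,1)$, and let $r$ be the $Z$-quantile of $|\rho+W_1|$. Draw a uniform phase $\phi$ and put $y^{(k)}=i^kre^{i\phi}$. In this case $Z$ records nothing else, not even the annulus.

These four outputs sum to zero, so the construction is admissible for convex receivers. For $d_{\rm G}$, the quadratic form $S_1$ at a trial input $m'$ has trace $4-2/\nu'^2$. Summing over the four rotations gives
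$$\sum_kd_{\rm G}(m',y^{(k)})=(8-4/\nu'^2)\,r^2+(\text{a function of }\rho').$$
The left side of Eq. (20) therefore equals $4(\nu^{-2}-\nu'^{-2})(r^2-r'^2)$. Both $\nu$ and the quantiles of $|\rho+W_1|$ increase with $\rho$, so this expression is nonpositive.

Let $q$ be $\varepsilon^{-1}$ times the sum of the uniform law on $(0,1)$ and the measures $(\varepsilon R)^{-1}\mathcal G_R$. Its mass is at most $K/\varepsilon$. For $Z\in(0,1)$ the log-likelihood ratio is negative. For plain outcomes it is at most $\log(K\sigma^2)+|y|^2/R^2$, by Eq. (21). Thus $\mathcal D_q\le\omega\log(K\sigma^2)+5\le K$. Multiplying $q$ by $e^K$ completes the proof. ∎

### D. Sum over all powers

We start with part (a). Combine the constructions on the annuli, giving them disjoint sets of values of $Z$.

- There are at most $K\log\ell$ annuli with $b_R<b_0$. On each use the plain construction and the measure $K\varepsilon^{-1}\mathcal G_R$.
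- On the annuli of Lemma 4 use the measures $K\varepsilon^{-1}b_R^{-\beta}q_R$. Their masses form a geometric series with sum at most $K/\varepsilon$.
- On the remaining annuli use Lemma 5.

The sum $q_{\rm out}$ of these measures satisfies
$$|q_{\rm out}|\le K\varepsilon^{-1}\log\ell,\qquad\mathcal D_{q_{\rm out}}(m)\le0\quad\text{for }\rho\ge\rho_1.\tag{24}$$

Now take $\lambda=\lambda(\bar s)$. On the disc $\rho<\rho_1$ use the plain construction and the measure
$$q_{\rm in}(y)=\frac{e^{-\lambda|y|^2}}{\pi e\,\nu(|y|)},\qquad|q_{\rm in}|=\Xi/e.$$
The function $\log\nu(r)$ has Lipschitz constant at most $K\sqrt\varepsilon$. Also $\big||y|-\rho\big|\le|W_1|$ and $\langle|y|^2\rangle=\rho^2+1$. Lemma 2 therefore gives $\mathcal D_{q_{\rm in}}\le\lambda(\rho^2+1)+K\ell^{-2}$.

For $q=q_{\rm in}+e^{-\lambda\rho_1^2}q_{\rm out}$ and every input we obtain
$$\mathcal D_q(m)\le\lambda\min\{\rho^2,\rho_1^2\}+\lambda+K\ell^{-2}.$$
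Under the power constraint, the mean of $\min\{\rho^2,\rho_1^2\}$ is at most $\bar s$. Restricting the integral (3) to $x\le\rho_1^2$ gives $\Xi\ge c\,e^{-\lambda\rho_1^2}\ell/\varepsilon$. Hence $|q|\le(\Xi/e)(1+K\ell^{-1}\log\ell)$. Lemma 3 and Eq. (13) now yield
$$\max\{C_{\rm G},C_{\rm conv}\}\le C_0(\bar s)+1/\bar s+K\ell^{-1}\log\ell.\tag{25}$$
Since $C_{\rm MD}\le C_{\rm conv}$, this proves part (a).

For $d_{\rm NLO}$ only Lemma 5 has to be replaced. On the annuli with $2\varepsilon R>\sigma_0$ use the plain construction and the measures $KRe^{-\varepsilon^2R^2}\mathcal G_R$. Their total mass is at most $K/\varepsilon$. By Eq. (21), the second bound in Eq. (24) becomes $\mathcal D_{q_{\rm out}}\le\varepsilon^2\rho^2$. This adds $\varepsilon^2s$ to the right side of Eq. (25) and proves part (b). ∎

### E. Limiting cases

By part (a) and Eq. (14), for all $P\ge P_*$ the capacities $C_{\rm G}$, $C_{\rm MD}$ and $C_{\rm conv}$ equal
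$$\log\left[\frac{\log\big(1/\gamma QL^2\big)}{\sqrt3\,e\,\gamma QL^2}\right]+O\Big(\frac{\log\ell}{\ell}\Big).\tag{26}$$
The error is uniform in $P$, whereas the channel capacity is unbounded.

Inside the intermediate region put $s=\varepsilon^{-\alpha}$ with fixed $0<\alpha<2$, and let $\varepsilon\to0$. For each of the four capacities $C_d$ in parts (a) and (b),
$$C_0(s)-C_d\to\begin{cases}0,&\alpha\le4/3,\\ \log(3\alpha-3),&\alpha\ge4/3.\end{cases}\tag{27}$$
By part (c), the polar receiver recovers this loss. As $\alpha\to2$ the loss approaches $\log3$ nats, or about $1.58$ bits per symbol.

The example of Ref. [10] has $Q=1.5\times10^{-7}\,\mathrm{mW/km}$, $\gamma=1.3\times10^{-3}\,\mathrm{mW^{-1}km^{-1}}$ and $L=1000\,\mathrm{km}$. Then $\varepsilon\approx2\times10^{-4}$ and $P_*\approx13\,\mathrm{mW}$, while the intermediate region extends to about $3.9\times10^3\,\mathrm{mW}$. These numbers indicate scales only. We have not optimized the constants, and the Theorem locates the saturation power up to a power of $\ell$.

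## VI. Conclusion

For $\gamma QL^2\to0$ and large SNR we have found the best rate available, over all codes, to receivers built on the perturbative conditional PDF of the nondispersive channel. The intermediate power region splits at $P_*=(\gamma^4QL^5)^{-1/3}$.

Below $P_*$ the rate $C_0$, including its $\log\log P$ growth, is attained even by minimum-distance decoding with a suitable code. Above $P_*$ no code restores the growth for the Gaussian PDF or for a receiver with convex decision regions. Within the intermediate region, the next-to-leading order PDF does not restore it either. Its corrections describe the bending of the noise ellipse, but they enter the metric only through the logarithm of a polynomial. A quadratic metric in polar coordinates does attain $C_0$ throughout the region.

These results concern the per-sample model and the receivers defined in Sec. I. They do not cover dispersion, or Gaussian metrics whose input-dependent mean and covariance are fitted to the true channel.

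## References

[1] C. E. Shannon, Proc. IRE **37**, 10 (1949).

[2] P. P. Mitra and J. B. Stark, Nature **411**, 1027 (2001).

[3] R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini, and B. Goebel, J. Lightwave Technol. **28**, 662 (2010).

[4] M. Secondini and E. Forestieri, J. Lightwave Technol. **35**, 893 (2017).

[5] A. Mecozzi, J. Lightwave Technol. **12**, 1993 (1994).

[6] K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich, and S. K. Turitsyn, Phys. Rev. Lett. **91**, 203901 (2003).

[7] M. I. Yousefi and F. R. Kschischang, IEEE Trans. Inf. Theory **57**, 7522 (2011).

[8] K. Keykhosravi, G. Durisi, and E. Agrell, arXiv:1708.03102.

[9] I. S. Terekhov, A. V. Reznichenko, Ya. A. Kharkov, and S. K. Turitsyn, Phys. Rev. E **95**, 062133 (2017); arXiv:1508.05774.

[10] A. A. Panarin, A. V. Reznichenko, and I. S. Terekhov, Phys. Rev. E **95**, 012127 (2017); arXiv:1610.00906.

[11] I. Csiszár and P. Narayan, IEEE Trans. Inf. Theory **41**, 35 (1995).

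[12] A. P. T. Lau and J. M. Kahn, J. Lightwave Technol. **25**, 3008 (2007).

[13] A. Lapidoth, IEEE Trans. Inf. Theory **42**, 1439 (1996).

[14] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, IEEE Trans. Inf. Theory **62**, 3950 (2016).

[15] E. Asadi Kangarshahi and A. Guillén i Fàbregas, IEEE Trans. Inf. Theory **67**, 2013 (2021).

[16] A. Somekh-Baruch, IEEE Trans. Inf. Theory **68**, 2801 (2022); and *Upper bounds on the mismatched reliability function and capacity using a genie receiver*, arXiv:2203.08524.

[17] M. Kitagawa and Y. Yamamoto, Phys. Rev. A **34**, 3974 (1986).

[18] A. Ganti, A. Lapidoth, and İ. E. Telatar, IEEE Trans. Inf. Theory **46**, 2315 (2000).

[19] A. Lapidoth and S. M. Moser, IEEE Trans. Inf. Theory **49**, 2426 (2003).
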